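\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[american]{babel}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{example}{Example}
\newenvironment{proof}[1][Proof]{\noindent{\it #1.~}}{\hfill$\blacksquare$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vex}{\operatorname{vex}}

\begin{document}

\title{Copulas with Two Given Cumulative Conditional Expectations: Existence and a Fr\'echet--Hoeffding Upper Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bivariate copula has two cumulative conditional expectation functions, $\E[V\vert U\le u]$ and $\E[U\vert V\le v]$. Prescribing them is the same as prescribing both regression functions. We determine which pairs of regression functions occur. Two functions with values in $[0,1]$ that satisfy three necessary moment identities occur if and only if an explicit envelope, obtained by alternating one-dimensional convex minorants, is nonnegative. The mixed derivative of the envelope is then a copula with the prescribed pair. Among all such copulas it maximizes $\E[f(U)g(V)]$ for all continuous convex $f$ and $g$ simultaneously. It is the only one whose vertical and horizontal conditional ranges do not cross, and it is concentrated on four graphs. The same extremal law exists for the margins and regression functions of any square integrable bivariate vector. We give the extremal copula in closed form when the two regression functions are equal and nondecreasing. Without smoothness assumptions, a grid of order $m$ gives the envelope at its nodes within $1/(5m)$, and Bernstein estimators of order $m\to\infty$, $m=o(n)$, lead to consistent estimators of the extremal copula.
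\end{abstract}

\section{Introduction}

Let $(U,V)$ have the 2-copula $C$ as its distribution function. Fern\'andez and Gonz\'alez-L\'opez \cite{FG} study the cumulative conditional expectation function $\E[V\vert U\le u]$ as a tool for decisions based on a cut-off. It has a companion, $\E[U\vert V\le v]$. If $U$ is the rank in an admission test and $V$ the rank in later performance, the first curve describes the performance of the weakest candidates, and the second the test results of the weakest performers. We ask which pairs of curves are possible, and what a pair says about the copula.

Theorem \ref{teo:compat} answers the first question with a criterion that also constructs a copula. For the second question, Theorem \ref{teo:main} shows that the laws with given square integrable margins and two given regression functions, if there are any, have a greatest element. It plays the part that the comonotone law plays when only the margins are given. Theorem \ref{teo:explicit} gives the extremal copula in closed form for equal and nondecreasing regression functions. The last two sections deal with its approximation and its estimation.

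\section{Pairs of cumulative conditional expectations}\label{sec:pairs}

Write $R_C(u)=\E[V\vert U\le u]$ and $S_C(v)=\E[U\vert V\le v]$, and let $r_C(u)=\E[V\vert U=u]$ and $s_C(v)=\E[U\vert V=v]$ be the regression functions. By Corollary 1 of \cite{FG},
$$
uR_C(u)=\int_0^u r_C(x)\,dx,\qquad vS_C(v)=\int_0^v s_C(y)\,dy .
$$
Hence $(R_C,S_C)$ and $(r_C,s_C)$ determine each other, and we work with the second pair. The comparison of $r_C$ with $s_C$ is the basis of the notion of directional dependence in \cite{Sungur}.

\begin{definition}
A pair of Borel functions $r,s:[0,1]\to[0,1]$ is {\em compatible} if $r=r_C$ and $s=s_C$ almost everywhere for some copula $C$. It is {\em admissible} if
$$
\int_0^1 r(x)\,dx=\int_0^1 s(y)\,dy=\frac12,\qquad \int_0^1 x\,r(x)\,dx=\int_0^1 y\,s(y)\,dy .
$$
The common value of the last two integrals is denoted by $\gamma$.
\end{definition}

\noindent A compatible pair is admissible, with $\gamma=\E[UV]$.

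\begin{Remark}
The problem with one regression function is classical. A function $r$ is of the form $r_C$ if and only if $r(U)$ is smaller than $U$ in the convex order; see Vitale and Pipkin \cite{VP}, and \cite{Ryff,Strassen,Vitale} for general versions. Recent sharp bounds on a single copula regression function are in \cite{KT}. We know of no earlier characterization for two regression functions with given margins.
\end{Remark}

\noindent The one-sided conditions and admissibility do not suffice, even for nondecreasing functions.

\begin{example}
Let $r(u)=u$ on $[0,\frac12]$ and $r(u)=\frac34$ elsewhere. Let $s(v)=\frac14$ on $[0,\frac12]$ and $s(v)=v$ elsewhere. Each is the regression function of an ordinal sum of the comonotone and the independence copula, and the pair is admissible with $\gamma=31/96$. If $r_C=r$ and $t\le\frac12$, then $\E[V\,I(U\le t)]=t^2/2$. This forces the events $\{U\le t\}$ and $\{V\le t\}$ to agree almost surely. Hence $U=V$ on $\{V\le\frac12\}$, and $s_C\ne s$.
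\end{example}

\section{Non-crossing laws}\label{sec:noncrossing}

In this section the margins are arbitrary. Let $\pi$ be a nonzero finite measure on $\R^2$ with $\int(x^2+y^2)\,d\pi<\infty$. Write
$$
\pi(dx,dy)=\mu(dx)\,\pi_x(dy)=\nu(dy)\,\pi^y(dx),
$$
where $\pi_x$ and $\pi^y$ are probability kernels with finite means $r(x)$ and $s(y)$. Let $\mathcal F(\pi)$ be the class of all measures with the same $\mu$ and $\nu$ and, up to null sets, the same $r$ and $s$.

Call a function {\it fixed} if it is a finite sum of products of an affine function of one variable and a square integrable function of the other. A fixed function has the same integral under all members of $\mathcal F(\pi)$. Conversely, the integrals of the products whose second factor is bounded and continuous determine the class. The {\it potential} of $\pi$ is
$$
\Phi_\pi(u,v)=\int (u-x)_+(v-y)_+\,d\pi(x,y).
$$
It determines $\pi$, since $\partial_u^2\partial_v^2\Phi_\pi=\pi$ in the sense of distributions. We identify a copula with its measure, so that $\Phi_C(u,v)=\int_0^u\int_0^v C(x,y)\,dy\,dx$ on $[0,1]^2$.

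\begin{definition}
Let $I_x$ be the open interval between the infimum and the supremum of the support of $\pi_x$, and define $J_y$ in the same way from $\pi^y$. The measure $\pi$ is {\em non-crossing} if the set
$$
Z=\{(x,y):\ y\in I_x,\ x\in J_y\}
$$
is null for $\mu\otimes\nu$.
\end{definition}

\noindent Thus $Z$ consists of the points where a vertical range $\{x\}\times I_x$ crosses a horizontal range $J_y\times\{y\}$. The ranges are allowed to touch at an endpoint.

\begin{theorem}\label{teo:main}
Let $\pi$ be a nonzero finite measure on $\R^2$ with finite second moments.
\begin{enumerate}
\item[(a)] The class $\mathcal F(\pi)$ has exactly one non-crossing member $\pi^*$.
\item[(b)] Every $\pi'\in\mathcal F(\pi)$ satisfies $\Phi_{\pi'}\le\Phi_{\pi^*}$, and
$$
\int f(x)g(y)\,d\pi'\le\int f(x)g(y)\,d\pi^*
$$
for all convex $f,g:\R\to\R$ with $f\in L^2(\mu)$ and $g\in L^2(\nu)$.
\item[(c)] The measure $\pi^*$ is concentrated on the union of the graphs of two Borel functions of $x$ and two Borel functions of $y$.
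\end{enumerate}
\end{theorem}

\begin{Remark}
When only the margins are fixed, the comonotone law maximizes $\E[f(X)g(Y)]$ for all nondecreasing square integrable $f$ and $g$ \cite{CSS}. The closest earlier result is that of Beiglb\"ock and Juillet \cite{BJ}, who add the single regression constraint $\E[Y\vert X]=X$. Their left-curtain coupling is also characterized by a forbidden configuration. It is optimal for a whole cone of costs (see also \cite{HT}), and it lives on two graphs when $X$ has no atoms. Theorem \ref{teo:main} is the counterpart of these results for two regression constraints. The order in (b) is of the type studied in \cite{DLM}.
\end{Remark}

\noindent The proof has two steps. Crossings can be removed without leaving the class, and a measure without crossings satisfies a maximum principle.

\begin{lemma}\label{le:uncross}
The class $\mathcal F(\pi)$ contains a non-crossing measure.
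\end{lemma}

\begin{proof}
We may assume that the total mass is one. Put $\omega(x)=\sqrt{1+x^2}$. The margins are fixed and square integrable, so every continuous function of at most quadratic growth is uniformly integrable over the class. Hence the class is weakly compact, and $\int\omega(x)\omega(y)\,d\pi'$ attains its maximum on it. Rename a maximizer $\pi$, and suppose that $(\mu\otimes\nu)(Z)>0$. Consider the probability measure
$$
\Lambda=\mu(dx)\,\nu(dy)\,\pi_x(dy_1)\,\pi_x(dy_2)\,\pi^y(dx_1)\,\pi^y(dx_2).
$$
For $N$ large it gives positive mass to the event
$$
E=\{-N\le x_1<x<x_2\le N,\ \ -N\le y_1<y<y_2\le N\}.
$$
On $E$ define the signed measures
$$
\kappa_1=\frac{x_2-x}{x_2-x_1}\delta_{x_1}+\frac{x-x_1}{x_2-x_1}\delta_{x_2}-\delta_x,\qquad
\kappa_2=\frac{y_2-y}{y_2-y_1}\delta_{y_1}+\frac{y-y_1}{y_2-y_1}\delta_{y_2}-\delta_y ,
$$
and let $\pi'=\pi+\frac14\int_E\kappa_1\otimes\kappa_2\,d\Lambda$.

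The negative part of $\kappa_1\otimes\kappa_2$ consists of masses at most one at the points $(x,y_1)$, $(x,y_2)$, $(x_1,y)$ and $(x_2,y)$. Under $\Lambda$ each of these four points has law $\pi$. Therefore $\pi'\ge0$. Both $\kappa_1$ and $\kappa_2$ annihilate affine functions, so $\pi'\in\mathcal F(\pi)$. Finally, since $\omega$ is strictly convex,
$$
\int\omega(x)\omega(y)\,d(\pi'-\pi)=\frac14\int_E\Big(\int\omega\,d\kappa_1\Big)\Big(\int\omega\,d\kappa_2\Big)d\Lambda>0 .
$$
This contradicts the choice of $\pi$.
\end{proof}

For the second step we introduce two functions that are common to the whole class,
\begin{equation}\label{eq:PQ}
\begin{split}
P(u,v)&=\int(u-x)_+\big(v-r(x)\big)_+\,\mu(dx),\\
Q(u,v)&=\int\big(u-s(y)\big)_+(v-y)_+\,\nu(dy),
\end{split}
\end{equation}
and two that depend on the member $\pi$,
\begin{align*}
A(x,v)&=\int(v-y)_+\,\pi_x(dy)-\big(v-r(x)\big)_+,\\
B(u,y)&=\int(u-x)_+\,\pi^y(dx)-\big(u-s(y)\big)_+ .
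\end{align*}
The number $A(x,v)$ is the smaller of $\int(v-y)_+\pi_x(dy)$ and $\int(y-v)_+\pi_x(dy)$. So it is nonnegative, it is 1-Lipschitz in $v$, and it is positive exactly when $v\in I_x$. The same holds for $B$. Hence $\pi$ is non-crossing if and only if $A(x,y)B(x,y)=0$ for $\mu\otimes\nu$-almost all $(x,y)$. Moreover,
\begin{equation}\label{eq:AB}
\begin{split}
(\Phi_\pi-P)(u,v)&=\int(u-x)_+A(x,v)\,\mu(dx),\\
(\Phi_\pi-Q)(u,v)&=\int(v-y)_+B(u,y)\,\nu(dy).
\end{split}
\end{equation}
In particular, the potential $\Psi$ of any member of the class has the property
\begin{equation}\label{eq:convex}
\Psi-P\ \mbox{ is convex in } u,\qquad \Psi-Q\ \mbox{ is convex in } v .
\end{equation}
For a function on a grid, convexity means that the slopes between consecutive nodes are nondecreasing.

The next lemma adapts the slope counting argument of the Alexandrov--Bakelman--Pucci estimate, whose discrete form appears in \cite{KuoT}.

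\begin{lemma}\label{le:max}
Let $D=[u_0,u_k]\times[v_0,v_l]$ be a square of side $L$.
\begin{enumerate}
\item[(a)] Let $\Psi$ satisfy (\ref{eq:convex}) on a grid $\{u_0<\dots<u_k\}\times\{v_0<\dots<v_l\}$. Let $\Delta$ be the maximum of $\Psi-\Phi_\pi$ over all nodes minus its maximum over the nodes in $\partial D$. Then
$$
\frac{2\Delta^2}{L^2}\le\int_{D\setminus\partial D}\tilde A(x,y)\,\tilde B(x,y)\,\mu(dx)\,\nu(dy),
$$
where $\tilde A(x,\cdot)$ interpolates $A(x,\cdot)$ linearly between the $v_j$, and $\tilde B(\cdot,y)$ interpolates $B(\cdot,y)$ linearly between the $u_i$.
\item[(b)] If $\pi$ is non-crossing and $\Psi:D\to\R$ satisfies (\ref{eq:convex}), then $\Psi-\Phi_\pi\le\sup_{\partial D}(\Psi-\Phi_\pi)$ on $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $w=\Psi-\Phi_\pi$. If $|p|+|q|<\Delta/L$, the function $w(u,v)-pu-qv$ attains its maximum over the grid at an interior node $(u_i,v_j)$. Then $p$ is at least the right slope and at most the left slope of $w(\cdot,v_j)$ at $u_i$.

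For a function $f$ of $u$, let $[f]_i$ be its right slope minus its left slope at $u_i$. We have $[(\cdot-x)_+]_i=\phi_i(x)$, where $\phi_i$ is the piecewise linear function that equals one at $u_i$ and vanishes outside $(u_{i-1},u_{i+1})$. By (\ref{eq:convex}) and (\ref{eq:AB}), the interval available to $p$ has length
$$
-[w(\cdot,v_j)]_i\le[(\Phi_\pi-P)(\cdot,v_j)]_i=\int\phi_i(x)A(x,v_j)\,\mu(dx).
$$
In the same way $q$ lies in an interval of length at most $\int\psi_j(y)B(u_i,y)\,\nu(dy)$, where $\psi_j$ is the corresponding function for $v_j$.

The set $\{|p|+|q|<\Delta/L\}$ has area $2\Delta^2/L^2$, and it is covered by one rectangle for each interior node. Therefore
$$
\frac{2\Delta^2}{L^2}\le\int\Big(\sum_{0<j<l}\psi_j(y)A(x,v_j)\Big)\Big(\sum_{0<i<k}\phi_i(x)B(u_i,y)\Big)\mu(dx)\,\nu(dy).
$$
The integrand vanishes outside $D\setminus\partial D$ and is at most $\tilde A\tilde B$ inside.

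(b) Fix a point of $D$, and apply (a) to grids that contain it and have mesh $h\to0$. By the Lipschitz property, $\tilde A\tilde B\le(A+h)(B+h)=h(A+B+h)$ almost everywhere. The functions $A$ and $B$ are integrable on $D$, because $\pi$ has finite first moments. Hence $\Delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:main}]
Let $\pi^*$ be any non-crossing member of the class, which exists by Lemma \ref{le:uncross}, and let $\pi'$ be any member. Define $k_u(x)=(u-x)_+$ for $u\le0$ and $k_u(x)=(x-u)_+$ for $u>0$. The function $k_u(x)k_v(y)-(u-x)_+(v-y)_+$ of $(x,y)$ is fixed, so
\begin{equation}\label{eq:diff}
(\Phi_{\pi^*}-\Phi_{\pi'})(u,v)=\int k_u(x)k_v(y)\,d(\pi^*-\pi').
\end{equation}
Since $0\le k_u(x)\le|x|\,I(|x|\ge|u|)$, this difference tends to zero as $|u|+|v|\to\infty$. Apply Lemma \ref{le:max}(b) to $\pi^*$ and $\Psi=\Phi_{\pi'}$ on $[-N,N]^2$, and let $N\to\infty$. We obtain $\Phi_{\pi'}\le\Phi_{\pi^*}$. In particular, two non-crossing members have the same potential, which proves (a).

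A convex $f$ differs by an affine function from $\int k_u\,f''(du)$, where $f''$ is a nonnegative measure. The same holds for $g$. Discarding fixed functions, we get from Tonelli's theorem and (\ref{eq:diff}) that
$$
\int f(x)g(y)\,d(\pi^*-\pi')=\int(\Phi_{\pi^*}-\Phi_{\pi'})(u,v)\,f''(du)\,g''(dv)\ge0 .
$$
This proves (b).

For (c), the crossing set $Z$ of $\pi^*$ is the union of the product sets
$$
\{x\in O_1:\ O_2\subset I_x\}\times\{y\in O_2:\ O_1\subset J_y\},
$$
where $O_1$ and $O_2$ range over the open intervals with rational endpoints. Each product is null for $\mu\otimes\nu$, so one of its two factors is null. Hence $\pi^*(Z)=0$. For $\pi^*$-almost all $(x,y)$, the point $y$ is in the support of $\pi^*_x$ and $x$ is in the support of $(\pi^*)^y$. If such a pair is outside $Z$, then $y$ is the infimum or the supremum of the first support, or $x$ is the infimum or the supremum of the second. These are the four graphs.
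\end{proof}

\noindent For a copula $C$ we write $C^*$ for the non-crossing member of $\mathcal F(C)$. It is a copula, and it depends only on $(R_C,S_C)$.

\begin{corollary}\label{cor:copula}
Let $C$ be a copula. Then $C^*$ is a singular copula with $R_{C^*}=R_C$ and $S_{C^*}=S_C$. Among the copulas with these two functions, it maximizes $\E[f(U)g(V)]$ for all continuous convex $f,g$ on $[0,1]$. It also maximizes $\E[c(U,V)]$ for every four times continuously differentiable $c$ on $[0,1]^2$ with $\partial_u^2\partial_v^2c\ge0$. It is the only maximizer when $\partial_u^2\partial_v^2c>0$.
\end{corollary}

\begin{proof}
Graphs of Borel functions have Lebesgue measure zero. A continuous convex function on $[0,1]$ is a uniform limit of piecewise linear convex ones, to which Theorem \ref{teo:main}(b) applies. By Taylor's formula at $1$ in each variable, $c(x,y)$ differs by a fixed function from $\int_0^1\int_0^1(u-x)_+(v-y)_+\,\partial_u^2\partial_v^2c(u,v)\,du\,dv$. Hence
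$$
\int c\,dC^*-\int c\,dC=\int_0^1\int_0^1(\Phi_{C^*}-\Phi_C)\,\partial_u^2\partial_v^2c\;du\,dv .
$$
The factor $\Phi_{C^*}-\Phi_C$ is continuous and nonnegative, and it vanishes identically only if $C=C^*$.
\end{proof}

\noindent The lower tail version of Spearman's rho at level $p$ in \cite{SS} is an increasing affine function of $\Phi_C(p,p)$. So $C^*$ gives its best upper bound in terms of $(R_C,S_C)$, at all levels at once.

In contrast with the classical bounds, Theorem \ref{teo:main} has no general lower counterpart.

\begin{example}
Let $\pi$ be uniform on the twelve points of $\{1,2,3,4\}^2$ other than $(1,4)$, $(4,1)$, $(4,4)$ and $(2,2)$. Put $\kappa_i=\delta_{i-1}-2\delta_i+\delta_{i+1}$. The members of $\mathcal F(\pi)$ are the nonnegative measures $\pi+\sum_{i,j\in\{2,3\}}\theta_{ij}\,\kappa_i\otimes\kappa_j$, and $\theta_{ij}$ is the change of the potential at $(i,j)$. The four empty points impose
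$$
\theta_{23}\ge0,\quad\theta_{32}\ge0,\quad\theta_{33}\ge0,\quad 4\theta_{22}-2\theta_{23}-2\theta_{32}+\theta_{33}\ge0 .
$$
A member with least potential would have all $\theta_{ij}\le0$, and so would be $\pi$. But $\theta_{22}=-\varepsilon$, $\theta_{33}=4\varepsilon$, $\theta_{23}=\theta_{32}=0$ gives a member for small $\varepsilon>0$. Thus no member has least potential.
\end{example}

\noindent The next result computes $C^*$ for every exchangeable copula with a nondecreasing regression function. We write $M(u,v)=\min\{u,v\}$ and $W(u,v)=(u+v-1)_+$.

\begin{theorem}\label{teo:explicit}
Let $C$ be a copula whose regression function $r=r_C$ is nondecreasing, and put $a(u)=uR_C(u)-u^2/2$. For $t>0$ let $\mathcal E_t$ be the set of connected components of $\{a>t\}$. Then $(r,r)$ is compatible, and its non-crossing copula is the measure
\begin{equation}\label{eq:explicit}
M-\int_0^\infty\sum_{(\alpha,\beta)\in\mathcal E_t}\frac{(\delta_\beta-\delta_\alpha)\otimes(\delta_\beta-\delta_\alpha)}{\beta-\alpha}\,dt .
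\end{equation}
Consequently, if also $S_C=R_C$, then for all continuous convex $f$ and $g$ the best upper bound in terms of $R_C$ is
$$
\E[f(U)g(V)]\le\int_0^1f(u)g(u)\,du-\int_0^\infty\sum_{(\alpha,\beta)\in\mathcal E_t}\frac{\big(f(\beta)-f(\alpha)\big)\big(g(\beta)-g(\alpha)\big)}{\beta-\alpha}\,dt .
$$
\end{theorem}

\begin{proof}
The function $a(u)=\int_0^u(r(x)-x)\,dx$ is Lipschitz and vanishes at $0$ and $1$. It is nonnegative because $\E[V\,I(U\le u)]\ge u^2/2$. The area formula for Lipschitz functions gives, for Borel $\phi\ge0$,
\begin{equation}\label{eq:area}
\int_0^1\phi(u)\,|r(u)-u|\,du=\int_0^\infty\sum_{u:\,a(u)=t}\phi(u)\,dt .
\end{equation}
Take first $\phi=1$, and then the indicator of the set where $a'(u)=r(u)-u\ne0$ fails. This yields a Borel set $T\subset(0,\infty)$ of full measure such that, for $t\in T$, the set $\{a=t\}$ is finite and $a'(u)=r(u)-u\ne0$ at each of its points.

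If $a(u)\in T$, then $u$ is an endpoint of exactly one $(\alpha,\beta)\in\mathcal E_{a(u)}$. Let $\sigma(u)$ be the other endpoint. Since $a'(\alpha)>0>a'(\beta)$ and $r$ is nondecreasing, $\alpha<r(\alpha)\le r(\beta)<\beta$. Hence
$$
p(u)=\frac{r(u)-u}{\sigma(u)-u}\in(0,1).
$$
If $a(u)\notin T$, put $\sigma(u)=u$ and $p(u)=0$. By (\ref{eq:area}), $r(u)=u$ for almost all such $u$.

Given a uniform $U$, let $V^*=\sigma(U)$ with probability $p(U)$, and $V^*=U$ otherwise. Then $\E[V^*\vert U]=r(U)$. The law of $(U,V^*)$ is $M+\int_0^1p(u)\big(\delta_{(u,\sigma(u))}-\delta_{(u,u)}\big)du$, which equals (\ref{eq:explicit}) by (\ref{eq:area}). This measure is symmetric, so it is a copula with both regression functions equal to $r$. Its ranges $I_u=J_u$ are the open intervals between $u$ and $\sigma(u)$. Thus $v\in I_u$ implies $a(v)>a(u)$, while $u\in J_v$ implies $a(u)>a(v)$. There are no crossings, and the bound follows from Corollary \ref{cor:copula}.
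\end{proof}

\noindent The compatibility of $(r,r)$ has a known finite analogue. Majorization between similarly ordered vectors can be realized by a symmetric doubly stochastic matrix \cite{CW}.

\begin{example}
The two polynomial families considered in \cite{FG}.
\begin{enumerate}
\item Suppose that both regression functions equal $\frac12+\rho(u-\frac12)$. The copula $\frac{1+\rho}2M+\frac{1-\rho}2W$ has these regression functions. It is non-crossing, because $v\in I_u$ implies $|v-\frac12|<|u-\frac12|$. So it is $C^*$. This covers the Farlie--Gumbel--Morgenstern copula with parameter $\theta$, for which $\rho=\theta/3$.
\item Let $C(u,v)=uv+\theta uv\bar u\bar v(1+\varphi\bar u\bar v)$ be a copula of the iterated family, where $\bar u=1-u$ and $\bar v=1-v$. Then $a(u)=u\bar u(k-l\bar u)$ with $k=\frac12-\frac\theta6$ and $l=\frac{\theta\varphi}{12}$, and $r'(u)=\frac\theta6(2-\varphi+3\varphi\bar u)$. If $\theta\ge0$ and $-1\le\varphi\le2$, Theorem \ref{teo:explicit} shows that $C^*$ lives on the diagonal and on the curve
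$$
k-(k+l)(\bar u+\bar v)+l(\bar u^2+\bar u\bar v+\bar v^2)=0 .
$$
\end{enumerate}
\end{example}

\section{Compatibility}\label{sec:compat}

Let $(r,s)$ be admissible. Define $P$ and $Q$ on $[0,1]^2$ by (\ref{eq:PQ}), with $\mu$ and $\nu$ equal to Lebesgue measure on $[0,1]$, and put
$$
H(u,v)=\min\{v\,P(u,1),\ u\,Q(1,v)\}.
$$
We have $P(1,1)=Q(1,1)=\gamma$. Also $P$ is convex in $u$ and $Q$ is convex in $v$. Hence $H(u,1)=P(u,1)$ and $H(1,v)=Q(1,v)$, and $H$ vanishes on the other two sides of the square. These are the boundary values of $\Phi_C$ for any copula $C$ with regression functions $r$ and $s$.

\begin{definition}
A {\em subsolution} is a function $\Psi:[0,1]^2\to\R$ that satisfies (\ref{eq:convex}) and is at most $H$ on the boundary of the square. The {\em envelope} $\Phi_{r,s}$ is the pointwise supremum of all subsolutions.
\end{definition}

\noindent A subsolution is convex in each variable, so it is at most $H$ on the whole square. Let $\vex_u$ and $\vex_v$ denote the greatest convex minorant in one variable while the other is held fixed. Define $\Psi_0=H$ and
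\begin{equation}\label{eq:iter}
\Psi_{2j+1}=P+\vex_u(\Psi_{2j}-P),\qquad\Psi_{2j+2}=Q+\vex_v(\Psi_{2j+1}-Q).
\end{equation}
Without the shifts $P$ and $Q$, this is the alternating convexification familiar from the theory of bi-convexity \cite{AH}.

\begin{theorem}\label{teo:compat}
Let $(r,s)$ be admissible. The functions (\ref{eq:iter}) decrease pointwise to $\Phi_{r,s}$, and the following statements are equivalent.
\begin{enumerate}
\item[(i)] The pair $(r,s)$ is compatible.
\item[(ii)] $\Phi_{r,s}\ge0$ on $[0,1]^2$.
\item[(iii)] $\lim_{t\downarrow0}t^{-2}\,\Phi_{r,s}(t,t)\ge0$. (The limit always exists.)
\item[(iv)] Every continuous $F(u,v)$ on $[0,1]^2$ that is concave in $u$ and convex in $v$ satisfies
$$
\int_0^1F\big(u,r(u)\big)\,du\le\int_0^1F\big(s(v),v\big)\,dv .
$$
\end{enumerate}
When they hold, $\partial_u\partial_v\Phi_{r,s}$ is the non-crossing copula with regression functions $r$ and $s$.
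\end{theorem}

\begin{Remark}
Condition (iv) is a dual criterion in the manner of Strassen \cite{Strassen}. Concave--convex functions occur as dual variables for symmetric transport problems in \cite{GM}. Conditions (ii) and (iii) depend on Theorem \ref{teo:main}, and they replace the family of inequalities in (iv) by the sign of one number. With $s=r$, the theorem characterizes the regression functions of exchangeable copulas, since a copula with $r_C=s_C$ can be symmetrized.
\end{Remark}

\noindent The idea of the proof is that every admissible pair can be realized if negative mass is allowed at the four corners. Say that a signed measure $\tau$ on $[0,1]^2$ {\it matches} $(r,s)$ if, for all bounded Borel $f$,
\begin{gather*}
\int f(x)\,d\tau=\int f(y)\,d\tau=\int_0^1f,\\
\int f(x)\,y\,d\tau=\int_0^1fr,\qquad\int x\,f(y)\,d\tau=\int_0^1fs .
\end{gather*}
The nonnegative matching measures are exactly the copulas with regression functions $r$ and $s$. Let
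$$
\chi=\gamma\big(\delta_{(0,0)}+\delta_{(1,1)}\big)+\big(\tfrac12-\gamma\big)\big(\delta_{(0,1)}+\delta_{(1,0)}\big).
$$

\begin{lemma}\label{le:corner}
For every admissible pair there is a non-crossing measure $\pi^*$ on $[0,1]^2$ such that $\pi^*-\chi$ matches $(r,s)$ and
$$
\Phi_{r,s}(u,v)=\Phi_{\pi^*}(u,v)-\gamma uv,\qquad(u,v)\in[0,1]^2 .
$$
Moreover, $\Phi_{r,s}$ is a subsolution and equals $H$ on the boundary.
\end{lemma}

\begin{proof}
Let
\begin{align*}
\pi_1&=\int_0^1\big[(1-r(x))\,\delta_{(x,0)}+r(x)\,\delta_{(x,1)}\big]dx,\\
\pi_2&=\int_0^1\big[(1-s(y))\,\delta_{(0,y)}+s(y)\,\delta_{(1,y)}\big]dy .
\end{align*}
Under $\pi_1$ the first coordinate is uniform and the regression function is $r$. The measure $\pi_2-\chi$ lives on the lines $x=0$ and $x=1$. By admissibility it has zero mass and zero first moment on each of them. The same holds with the coordinates exchanged, so $\pi_1+\pi_2-\chi$ matches $(r,s)$. Let $\pi^*$ be the non-crossing member of $\mathcal F(\pi_1+\pi_2)$. Then $\pi^*-\chi$ also matches $(r,s)$.

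The margins of $\pi^*$ are Lebesgue measure plus atoms at $0$ and $1$, and its regression functions on $(0,1)$ are $r$ and $s$. On the unit square, the functions (\ref{eq:PQ}) of $\pi^*$ therefore differ from $P$ by a term linear in $u$ and from $Q$ by a term linear in $v$. So (\ref{eq:convex}) has the same meaning for $\pi^*$ as for $(r,s)$.

Now $\Phi_\chi=\gamma uv$ on the square. Thus $\Phi_{\pi^*}-\gamma uv$ satisfies (\ref{eq:convex}), and it equals $H$ on the boundary because $\pi^*-\chi$ matches $(r,s)$. It is therefore a subsolution. If $\Psi$ is any subsolution, Lemma \ref{le:max}(b) gives $\Psi+\gamma uv\le\Phi_{\pi^*}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:compat}]
The sequence (\ref{eq:iter}) is nonincreasing. By induction it stays above the subsolution $\Phi_{r,s}$. Its limit satisfies the first half of (\ref{eq:convex}) by the odd steps and the second half by the even steps. So the limit is a subsolution, and it equals $\Phi_{r,s}$.

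(i)$\Rightarrow$(ii)$\Rightarrow$(iii). The potential of a copula with regression functions $r$ and $s$ is a nonnegative subsolution, which gives (ii). For every admissible pair, Lemma \ref{le:corner} and dominated convergence give
$$
t^{-2}\Phi_{r,s}(t,t)=\int\Big(1-\frac xt\Big)_+\Big(1-\frac yt\Big)_+d\pi^*-\gamma\ \longrightarrow\ \pi^*\{(0,0)\}-\gamma .
$$
So the limit in (iii) exists, and it is nonnegative under (ii).

(iii)$\Rightarrow$(i). We have $\pi^*\{(0,0)\}\ge\gamma$. On each closed side of the square, $\pi^*$ and $\chi$ have the same mass and the same first moment. On the left side this gives
$$
\pi^*\{x=0\}=\tfrac12,\qquad\int_{\{x=0\}}(1-y)\,d\pi^*=\gamma .
$$
Hence $\pi^*\{(0,0)\}=\gamma$, the open left side has no mass, and $\pi^*\{(0,1)\}=\frac12-\gamma$. The bottom side gives $\pi^*\{(1,0)\}=\frac12-\gamma$ in the same way. On the top side, $\int_{\{y=1\}}(1-x)\,d\pi^*=\frac12-\gamma$ is exhausted by the atom at $(0,1)$. So the open top side has no mass and $\pi^*\{(1,1)\}=\gamma$. Therefore $\pi^*-\chi$ is nonnegative, and it is a copula $C$ with regression functions $r$ and $s$.

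For this copula $\Phi_{r,s}=\Phi_C\le\Phi_{C^*}$. Since $\Phi_{C^*}$ is a subsolution, equality holds. This proves the last assertion of the theorem.

(i)$\Rightarrow$(iv). Two applications of Jensen's inequality give
$$
\E\,F(U,r(U))\le\E\,F(U,V)\le\E\,F(s(V),V).
$$

(iv)$\Rightarrow$(i). The map $C\mapsto(r_C,s_C)$ is affine. It is continuous from the compact set of copulas into $L^2\times L^2$ with its weak topology. So the compatible pairs form a closed convex set. If $(r,s)$ is outside it, there are $f,g\in L^2$ with
$$
\int_0^1fr+\int_0^1gs>\max_C\int\big(f(u)v+g(v)u\big)\,dC .
$$
By approximation we may take $f$ and $g$ continuous. The Kantorovich duality theorem (\cite{Villani}, Theorem 1.3) states that the maximum equals the infimum of $\int_0^1\xi+\int_0^1\eta$ over continuous $\xi,\eta$ with $\xi(u)+\eta(v)\ge f(u)v+g(v)u$. We thus obtain continuous $\xi$ and $\eta$ with
\begin{equation}\label{eq:sep}
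f(u)v-\xi(u)\le\eta(v)-g(v)u,\qquad\int_0^1(fr-\xi)>\int_0^1(\eta-gs).
\end{equation}

Let $F(u,v)$ be the supremum of $\int\big(f(x)v-\xi(x)\big)\lambda(dx)$ over all probability measures $\lambda$ on $[0,1]$ with mean $u$. As a function of $u$, it is the least concave majorant of a continuous function, so it is concave and continuous. As a function of $v$, it is a supremum of affine functions with slopes bounded by $\|f\|_\infty$, so it is convex and uniformly Lipschitz. By the first inequality in (\ref{eq:sep}),
$$
f(u)v-\xi(u)\le F(u,v)\le\eta(v)-g(v)u .
$$
The second inequality in (\ref{eq:sep}) now shows that $F$ violates (iv).
\end{proof}

\section{Approximation}\label{sec:approx}

The envelope can be computed on a finite grid. The rate requires no regularity of $r$ and $s$.

\begin{definition}
Given an admissible pair $(r,s)$, the {\em envelope of order $m$}, denoted $\Phi^{(m)}_{r,s}$, is the largest function on the grid $\{0,\frac1m,\dots,1\}^2$ that satisfies (\ref{eq:convex}) and is at most $H$ at every node.
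\end{definition}

\noindent It is the limit of (\ref{eq:iter}) when the convex minorants are taken on the grid.

\begin{theorem}\label{teo:grid}
For every admissible pair and every $m\ge1$, at all nodes of the grid,
$$
0\le\Phi^{(m)}_{r,s}-\Phi_{r,s}\le\frac1{5m}.
$$
\end{theorem}

\begin{proof}
The restriction of $\Phi_{r,s}$ to the grid is a competitor. This gives the first inequality, with equality on the boundary. Apply Lemma \ref{le:max}(a) on the unit square to the measure $\pi^*$ of Lemma \ref{le:corner} and to $\Psi=\Phi^{(m)}_{r,s}+\gamma uv$. The largest difference $\Delta$ satisfies $2\Delta^2\le\int_0^1\int_0^1\tilde A\tilde B\,dx\,dy$.

With $p=\pi^*_x[0,v)$ we have $A(x,v)\le\min\{vp,(1-v)(1-p)\}\le\frac14$. Hence $\tilde A\le\frac14$, and likewise $\tilde B\le\frac14$.

Linear interpolation raises a convex function. For $v\mapsto(v-y)_+$ it raises the integral over $[0,1]$ by at most $1/(8m^2)$. From the definition of $A$ it follows that $\tilde A\le A+e_1$, where $e_1\ge0$ and $\int_0^1e_1(x,y)\,dy\le1/(8m^2)$. In the same way $\tilde B\le B+e_2$, where $e_2\ge0$ and $\int_0^1e_2(x,y)\,dx\le1/(8m^2)$.

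At almost every point $A=0$ or $B=0$, so $\tilde A\tilde B\le(e_1+e_2)/4$. Thus $2\Delta^2\le1/(16m^2)$, and $\Delta<1/(5m)$.
\end{proof}

\noindent The envelope and the extremal copula are also stable under changes of the regression functions.

\begin{theorem}\label{teo:stable}
Let $(r_1,s_1)$ and $(r_2,s_2)$ be admissible, and put $\varepsilon=\frac12\big(\|r_1-r_2\|_1+\|s_1-s_2\|_1\big)$. Then $\|\Phi_{r_1,s_1}-\Phi_{r_2,s_2}\|_\infty\le\varepsilon$. If the pairs come from copulas $C_1$ and $C_2$, then $\|C_1^*-C_2^*\|_\infty\le3\,\varepsilon^{1/3}$.
\end{theorem}

\begin{proof}
Let $P_i$ and $\gamma_i$ belong to the pair $(r_i,s_i)$. Put $G(u,x)=\min\{u,x\}-ux\in[0,\frac14]$ and
$$
\Gamma_1(u)=\int_0^1G(u,x)\,|r_1-r_2|(x)\,dx,\qquad\Gamma_2(v)=\int_0^1G(v,y)\,|s_1-s_2|(y)\,dy .
$$
We claim that $\Psi=\Phi_{r_2,s_2}-\Gamma_1(u)-\Gamma_2(v)-(\gamma_2-\gamma_1)uv$ is a subsolution for $(r_1,s_1)$. The second derivative of $P_2-P_1-\Gamma_1$ in $u$ is
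$$
(v-r_2(u))_+-(v-r_1(u))_++|r_1(u)-r_2(u)|\ge0,
$$
so $\Psi-P_1$ is convex in $u$. From $(u-x)_+=u(1-x)-G(u,x)$ we get
$$
P_2(u,1)-P_1(u,1)\le(\gamma_2-\gamma_1)u+\Gamma_1(u),
$$
which is the boundary condition on the top side. The conditions in $v$ are symmetric, and $\Psi\le0$ where $uv=0$. This proves the claim, and hence $\Psi\le\Phi_{r_1,s_1}$.

Now $\Gamma_1+\Gamma_2\le\varepsilon/2$. Also $|\gamma_2-\gamma_1|=\big|\int_0^1(x-\frac12)(r_2-r_1)\,dx\big|\le\frac12\|r_1-r_2\|_1$, and the same holds with $s$, so $|\gamma_2-\gamma_1|\le\varepsilon/2$. Exchanging the two pairs completes the proof of the first bound.

For the second bound let $h=2\varepsilon^{1/3}$. Two copulas differ by at most $\frac12$, and the case $\varepsilon=0$ is clear, so we may assume $0<h\le\frac12$. Every point of $[0,1]^2$ is a corner of a square of side $h$ contained in $[0,1]^2$. The integral of $C_1^*-C_2^*$ over that square is at most $4\varepsilon$ in absolute value. Since $C_1^*-C_2^*$ is 1-Lipschitz in each variable, its absolute value at the point is at most $4\varepsilon/h^2+h=3\varepsilon^{1/3}$.
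\end{proof}

\section{Estimation}\label{sec:estimation}

Let $C_n$ be the empirical copula of an independent sample of size $n$ from an unknown copula $C$. The measure of $C_n$ has a single atom on each occupied row and column, so it is non-crossing. Its extremal law is itself, and so converges to $C$ whether or not $C=C^*$. To estimate $C^*$ we smooth first, using the Bernstein estimator of \cite{Sancetta}.

Let $C_n^{\#}$ be the copula that interpolates $C_n$ bilinearly between the points $(i/n,j/n)$. For a copula $D$ write
$$
B_mD(u,v)=\sum_{k=0}^m\sum_{l=0}^mD\Big(\frac km,\frac lm\Big)p_{k,m}(u)\,p_{l,m}(v),\qquad p_{k,m}(u)=\binom mku^k(1-u)^{m-k}.
$$

\begin{definition}
The estimator of $C^*$ is $\hat C^*_{n,m}=(B_mC_n^{\#})^*$.
\end{definition}

\noindent It depends on the data only through the two cumulative conditional expectation functions of $B_mC_n^{\#}$. When $m$ divides $n$, these are the estimators of $R_C$ and $S_C$ proposed in \cite{FG}.

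\begin{theorem}\label{teo:estim}
Let $C$ be any 2-copula. If $m\to\infty$ and $m/n\to0$, then $\|\hat C^*_{n,m}-C^*\|_\infty\to0$ in probability.
\end{theorem}

\begin{proof}
Let $b_mf=\sum_kf(k/m)\,p_{k,m}$. For a copula $D$ put $K_D(u)=\frac1{m+1}\sum_{l=0}^mD(u,l/m)$. Then $\int_0^1B_mD(u,v)\,dv=b_mK_D(u)$, so $r_{B_mD}=1-(b_mK_D)'$. Likewise $r_C=1-K'$, where $K(u)=\int_0^1C(u,v)\,dv$.

From $p'_{k,m}(u)=(k-mu)\,p_{k,m}(u)/(u(1-u))$ and the Cauchy--Schwarz inequality we get $|(b_mf)'(u)|\le\|f\|_\infty\sqrt{m/(u(1-u))}$. Hence $\|(b_mf)'\|_1\le4\sqrt m\,\|f\|_\infty$. Next,
$$
K_C(u)-K(u)=\E\Big[\Big(V-\frac{\lceil mV\rceil}{m+1}\Big)I(U\le u)\Big]
$$
is Lipschitz with constant $1/(m+1)$, and $b_m$ does not increase Lipschitz constants. Therefore
$$
\|r_{B_mC_n^{\#}}-r_C\|_1\le4\sqrt m\,\|C_n^{\#}-C\|_\infty+\frac1{m+1}+\|(b_mK)'-K'\|_1 .
$$

Let $F_n$ be the empirical distribution function of the sample. The Lipschitz property of $C$ gives $\|C_n^{\#}-C\|_\infty\le3\|F_n-C\|_\infty+O(1/n)=O_P(n^{-1/2})$. The function $(b_mK)'$ is the Kantorovich polynomial of $K'$, and the Kantorovich polynomials of any integrable function converge to it in $L^1$ (\cite{Lorentz}, Section 2.1). So all three terms tend to zero in probability. The same argument applies to the other regression function, and Theorem \ref{teo:stable} completes the proof.
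\end{proof}

\end{document}
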